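\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cip}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of the large sample properties of an instrumental variables estimator for competing risk data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinussen and Vansteelandt (2018) proposed a recursive instrumental variables estimator of exposure effects on cause-specific hazards. Their main result states that it is uniformly consistent, that it converges weakly to a Gaussian process, and that its variance can be estimated uniformly consistently. We derive all three statements from one elementary inequality for linear integral equations. The inequality applies directly because the estimation error solves such an equation exactly. We also show that two of the original conditions need a small correction, without which the result is false.

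\medskip\noindent
{\it Key words:} Competing risk; Gronwall's inequality; Instrumental variable; Recursive estimator; Weak convergence.
\end{abstract}

\section{Introduction}

When an exposure and an event time have unmeasured common causes, an instrumental variable may still identify the effect of the exposure. Martinussen et al.\ (2017) gave an estimator of this effect that allows exposures and instruments of any type, and Martinussen and Vansteelandt (2018), henceforth MV, extended it to competing risks. The estimator is easy to compute, since each increment is a ratio of two sample means. It is harder to analyse. Both means depend on all earlier increments, and the denominator contains terms of both signs, so even boundedness is not evident.

The argument sketched by MV for their main result, Proposition 2, has several stages. For consistency they refer to Martinussen et al.\ (2017), who study a modified estimator that is forced to have bounded variation, using Helly's selection theorem. A Taylor expansion then gives an approximate Volterra equation. Its solution is a random product integral, which has to be replaced by its limit. A second expansion accounts for the estimated mean of the instrument. Consistency of the variance estimator is stated without further proof. Ying and Tchetgen Tchetgen (2021), Ying (2022) and Li, Deng and Zhang (2026) obtain results of the same kind for different estimators with time-varying exposures; we have not compared our argument with their supplementary proofs.

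Our starting point is that the estimation error solves a linear equation $\cL y=u$ without remainder, even when the mean of the instrument is estimated. The influence function and its estimator solve equations of the same form. One inequality, $\|y\|\le K\|\cL y\|$, applied to these equations gives the three assertions in turn. The proof needs no modified estimator, no subsequences, no limits of product integrals and no expansion of the estimator in the nuisance parameter. Its limit theorems concern iid processes that are indexed by time alone and evaluated at the true parameter.

The tools are classical. The Volterra equation and the influence function are those of Martinussen et al.\ (2017) and MV. Gronwall's inequality was used for recursive survival estimators by Dabrowska (2006), among others. Integration by parts combined with approximation by step functions is used as in Gill and Johansen (1990). Stopping at a first exit time is customary for differential equation approximations (Darling and Norris, 2008), and deducing convergence from a stability bound is the principle of Lax and Richtmyer (1956). What we add is the exact equation and the short proof built on it.

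Section 2 gives the model and the estimator, and Section 3 the result. Section 4 shows by example why two conditions of MV have to be corrected. Section 5 concludes, and the Appendix contains the proof.

\section{Model specification and estimation}

Let $\tilde T$ be the event time, $\delta\in\{1,2\}$ the event type, $X$ the exposure, $G$ the instrument and $L$ the covariates. Let $(\tilde T^0,\delta^0)$ be the counterfactual outcome under zero exposure. Write $\lambda^j$ and $\lambda_0^j$ for the cause-specific hazards of $(\tilde T,\delta)$ and $(\tilde T^0,\delta^0)$ given $(X,G,L)$. The structural model and the instrumental variables assumption are
\begin{equation}\label{model}
\lambda^j(t)-\lambda^j_0(t)=\beta_j(t)X\quad (j=1,2),\qquad (\tilde T^0,\delta^0)\cip G\mid L,
\end{equation}
with $\beta_j$ locally integrable. The target is $B=(B_1,B_2)^T$, where $B_j(t)=\int_0^t\beta_j(s)\,ds$, on a finite interval $[0,\tau]$. We put $A=B_1+B_2$. The censoring time $C$ satisfies
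\begin{equation}\tag{C}
(\tilde T,\delta)\cip C\mid X,G,L,\qquad P(C>t\mid X,G,L)=P(C>t\mid L).
\end{equation}
Let $T=\min(\tilde T,C)$, $R(t)=I(t\le T)$, $N^j(t)=I(\tilde T\le t\wedge C,\delta=j)$ and $N=(N^1,N^2)^T$. We observe $n$ iid copies of $(N,R,X,G,L)$, and $\Pn$ denotes the sample mean.

Let $\mu(L;\theta)=E(G\mid L)$ be a parametric model with true value $\theta$ and estimator $\hat\theta$. Put $g=G-\mu(L;\theta)$ and $\hat g=G-\mu(L;\hat\theta)$. With integrals taken over $(0,t]$, define the residual process
$$
V(t)=\int_0^t e^{A(s)X}\{dN(s)-R(s)X\,dB(s)\}.
$$
The following identity is Proposition 1 of MV in integrated form. We include their argument for completeness.

\begin{prop}\label{p1}
Under \eqref{model} and {\rm (C)}, with $X$ and $G$ bounded, $E\{gV(t)\}=0$ for all $t\le\tau$.
\end{prop}

\noindent{\it Proof.}
Let $S$ and $S_0$ be the survival functions of $\tilde T$ and $\tilde T^0$ given $(X,G,L)$, and let $\pi(s,L)=P(C\ge s\mid L)$. Summing \eqref{model} over $j$ and integrating gives $e^{AX}S=S_0$. Hence, by (C),
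\begin{align*}
E\{V_j(t)\mid X,G,L\}&=\int_0^t\pi\, e^{AX}S\,(\lambda^j-\beta_jX)\,ds=\int_0^t\pi\, S_0\lambda_0^j\,ds\\
&=E\{\pi(\tilde T^0,L)I(\tilde T^0\le t,\delta^0=j)\mid X,G,L\}.
\end{align*}
Multiply by $g$, take expectations, and use $E(g\mid \tilde T^0,\delta^0,L)=0$. \hfill$\Box$

\bigskip
The estimator of MV is defined recursively, with $\hat A=\hat B_1+\hat B_2$, by
\begin{equation}\label{est}
\hat B(t)=\int_0^t\frac{\Pn\{\hat g\,e^{\hat A(s-)X}dN(s)\}}{\hat a(s)},\qquad
\hat a(s)=\Pn\{\hat gR(s)Xe^{\hat A(s-)X}\}.
\end{equation}
An increment with zero denominator is set to zero.

\section{Large sample properties}

For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. For a function on $[0,\tau]$, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_v$ is the supremum norm plus the total variation. For $y\in\mathbb{R}^2$ we write $y_\bullet=y_1+y_2$. The conditions are as follows.

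\begin{itemize}
\item[(i)] $X$ and $G$ are bounded.
\item[(ii)] The function $a(s)=E\{gR(s)Xe^{A(s)X}\}$ satisfies $\nu=\inf_{s\le\tau}|a(s)|>0$.
\item[(iii)] $n^{1/2}(\hat\theta-\theta)=n^{1/2}\Pn\epsilon^\theta+o_p(1)$, where $\epsilon^\theta$ is a square integrable, zero-mean function of one observation. In a ball around $\theta$, $\mu(L;\cdot)$ has a continuous gradient $\dot\mu(L;\cdot)$, bounded by an integrable $F(L)$.
\item[(iv)] The estimates $\hat\epsilon_i^\theta$ used in the variance estimator satisfy $\Pn|\hat\epsilon^\theta-\epsilon^\theta|^2=o_p(1)$.
\end{itemize}

Condition (i) and the expansion in (iii) are as in MV. The rest of (iii), and (iv), spell out what they use implicitly when they differentiate in $\theta$ and plug in $\hat\epsilon_i^\theta$. Both conditions hold automatically when there are no covariates and $\hat\theta=\Pn G$.

In place of (ii), MV bound $E\{gR(s)Xe^{hX}\}$ below by a positive constant for all $|h|\le M$, where $M>\max_j\|B_j\|$. The true exponent is $B_1+B_2$, so $M$ has to bound this sum, and their condition then implies (ii). They also print (C) with $\tilde T$ in place of $(\tilde T,\delta)$, although their proof uses the pair. Section 4 shows that neither correction can be omitted.

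For a real function $\alpha$ and $\mathbb{R}^2$-valued functions $q$ and $y$, define
\begin{equation}\label{op}
\cL_{\alpha,q}\,y(t)=\int_0^t\alpha(s)\,dy(s)-\int_0^t y_\bullet(s-)\,dq(s).
\end{equation}
Write $\dot\mu=\dot\mu(L;\theta)$, and let
$$
Q=E(gXV),\qquad \Gamma=-E(V\dot\mu^T),\qquad u_i=g_iV_i+\Gamma\epsilon_i^\theta .
$$
Let $\hat V$ be $V$ with $A(s)$ and $B$ replaced by $\hat A(s-)$ and $\hat B$, and let
$$
\hat Q=\Pn(\hat gX\hat V),\qquad \hat\Gamma=-\Pn\{\hat V\dot\mu(L;\hat\theta)^T\},\qquad \hat u_i=\hat g_i\hat V_i+\hat\Gamma\hat\epsilon_i^\theta .
$$
The influence function $\epsilon_i$ and its estimate $\hat\epsilon_i$ are the solutions, starting from zero, of
\begin{equation}\label{inf}
\cL_{a,Q}\,\epsilon_i=u_i,\qquad \cL_{\hat a,\hat Q}\,\hat\epsilon_i=\hat u_i .
\end{equation}
The second equation is a forward recursion over the event times. The variance estimator is
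$$
\hat\Sigma_j(t)=n^{-1}\sum_{i=1}^n\hat\epsilon_{ij}(t)^2 .
$$
We check at the end of the Appendix that this is the estimator of MV.

\begin{prop}\label{p2}
Assume \eqref{model}, {\rm (C)} and {\rm (i)--(iii)}.
\begin{itemize}
\item[\rm(a)] $\|\hat B-B\|\to0$ in probability, and almost surely if $\hat\theta\to\theta$ almost surely.
\item[\rm(b)] $W_n=n^{1/2}(\hat B-B)$ satisfies $\|W_n-n^{-1/2}\sum_i\epsilon_i\|=o_p(1)$. It converges weakly in the supremum norm to a continuous zero-mean Gaussian process, whose $j$th component has variance $\Sigma_j(t)=E\{\epsilon_{ij}(t)^2\}$.
\item[\rm(c)] If {\rm (iv)} also holds, then $\|\hat\Sigma_j-\Sigma_j\|=o_p(1)$ for $j=1,2$.
\end{itemize}
\end{prop}

\section{Two examples}

These examples only concern the wording of the conditions and are not used in the proof. Neither has covariates.

\subsection{The bound on the exponent}

Take $\tau=2$ and no censoring. For $x\in\{0,1,2\}$, $\gamma=\pm1$ and $s\le2$, let
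$$
P(X=x,G=\gamma,\tilde T>s)=e^{-3s}\{8+\gamma c_x(s)\}/48,
$$
where $c_0(s)=(1-s)^2-4$, $c_1=4$ and $c_2=-1$. Let $\delta$ be an independent fair coin. Then $g=G$, and
$$
\sum_x c_x(s)z^x=(1-s)^2-(z-2)^2 .
$$
Choose $e^{A(s)}$ to be either of the roots $1+s$ and $2-|1-s|$, and put $B_1=B_2=A/2$. After time 2, keep $c_x$ and $A$ constant.

The conditional hazard of $\tilde T$ is at least $5/2$, and $|XA'|\le2$. So $S_0=e^{AX}S$ is a survival function. With $\delta^0$ also a fair coin, the hazard model in \eqref{model} holds. Because $e^{A(s)}$ is a root, $P(\tilde T^0>s,G=\gamma)$ does not depend on $\gamma$, so $G$ is an instrument. Finally,
$$
E\{gR(s)Xe^{hX}\}=e^{-3s}e^h(2-e^h)/12,\qquad \|B_j\|\le\tfrac12\log3 .
$$
The condition printed in MV therefore holds for both choices of $A$, with any $M$ strictly between $\frac12\log3$ and $\log2$. The two choices give the same law for the data but different $B$ on $(1,2]$. No estimator is consistent for both.

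\subsection{Censoring and the event type}

Let $X=G$ be Bernoulli$(1/2)$, let $\tilde T$ be standard exponential, and let $C$ be $0$ or $\infty$ with equal probability, all three independent. Put $\delta=1$ if $G=I(C=\infty)$ and $\delta=2$ otherwise, and let the exposure have no effect. Then $\delta$ is independent of $(G,\tilde T)$, so \eqref{model} holds with $B=0$. Conditions (i)--(iv) hold, and so does (C) with $\tilde T$ in place of $(\tilde T,\delta)$. However, an observed event is of type 1 exactly when $G=1$. Thus $\hat B_1$ is the all-cause Nelson--Aalen estimator in that group, and $\hat B_1(t)\to t$.

\section{Concluding remarks}

The causal model enters the proof only through Proposition \ref{p1} and the absolute continuity of $B$ and of the event time distribution. Any other censoring assumption that yields the same identity is therefore covered. The number of causes plays no role, so the proof also applies to a single cause and to more than two. It also gives a finite sample statement: by \eqref{bounds} below, the error is at most a constant times the sampling error of four averages, as soon as that sampling error is below a fixed threshold.

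\section*{Appendix: Large sample properties}

Throughout, $K$ denotes a finite constant that may change from line to line. It does not depend on $n$, on the subject or on the sample. By (i), $|g|$ and $\|V\|_v$ are bounded by such a constant, and so are $\|a\|_v$ and $\|Q\|_v$.

\subsection*{Preliminaries}

All functions below have bounded variation. The integrands $f$ and $\alpha$ are real and left-continuous. The integrators $h$, $q$ and $y$ are right-continuous and vanish at zero. Integration by parts gives $\int_0^tf\,dh=f(t)h(t)-\int_{[0,t)}h\,df$. Together with the direct bound, this yields
\begin{equation}\label{parts}
\Big\|\int_0^\cdot f\,dh\Big\|\le\min\big(\|f\|\,\|h\|_v,\ \|f\|_v\,\|h\|\big).
\end{equation}
Applying \eqref{parts} to the two terms of \eqref{op}, we get
\begin{equation}\label{upper}
\|\cL_{\alpha,q}\,y\|\le\min\big\{(\|\alpha\|+\|q\|)\|y\|_v,\ (\|\alpha\|_v+\|q\|_v)\|y\|\big\}.
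\end{equation}
Since $\cL_{\alpha,q}$ is linear in $(\alpha,q)$, this also bounds the difference of two such operators. The proof rests on the following reverse inequality.

\begin{lemma}\label{stab}
Suppose that $|\alpha|\ge1/c$, $\|\alpha\|_v\le c$ and $\|q\|_v\le c$ on an interval $[0,\sigma]$. Then, on that interval and with $K$ depending only on $c$,
$$
\|y\|\le K\|\cL_{\alpha,q}\,y\|,\qquad \|y\|_v\le K\|\cL_{\alpha,q}\,y\|_v .
$$
\end{lemma}

\noindent{\it Proof.}
With $h=\cL_{\alpha,q}\,y$ we have $dy=\alpha^{-1}\{dh+y_\bullet(s-)\,dq\}$. As $\|1/\alpha\|_v\le c+c^3$, \eqref{parts} gives
$$
|y(t)|\le(c+c^3)\|h\|+c\int_0^t|y(s-)|\,|dq(s)| .
$$
Iterate this inequality, as in Gronwall's lemma. The $k$-fold integral of $|dq|$ over $s_1<\dots<s_k$ is at most $c^k/k!$, so $\|y\|\le(c+c^3)e^{c^2}\|h\|$. The equation for $dy$ then bounds the variation of $y$ by $c\|h\|_v+c^2\|y\|$. \hfill$\Box$

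\bigskip
We use two standard limit theorems for iid copies of a process $\xi$ on $[0,\tau]$.
\begin{itemize}
\item[(L)] If $\xi$ is left- or right-continuous and $E\|\xi\|_v<\infty$, then $\|\Pn\xi-E\xi\|\to0$ almost surely.
\item[(N)] If $\xi$ is right-continuous and $E\|\xi\|_v^2<\infty$, then $n^{1/2}(\Pn\xi-E\xi)$ converges weakly in the supremum norm to a tight zero-mean Gaussian process with the covariance of $\xi$. The limit has continuous paths if $\xi$ is continuous in mean square.
\end{itemize}
These are the Glivenko--Cantelli and central limit theorems for monotone processes, applied to the Jordan decomposition of each component; see van der Vaart and Wellner (1996, Theorem 2.4.1 and Examples 2.11.16 and 1.5.10).

We also record three consequences of (iii):
\begin{equation}\label{theta}
\begin{gathered}
\Pn|\dot\mu(L;\hat\theta)-\dot\mu|=o_p(1),\qquad
\Pn|\hat g-g+\dot\mu^T(\hat\theta-\theta)|=o_p(n^{-1/2}),\\
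\Pn(\hat g-g)^2=o_p(1).
\end{gathered}
\end{equation}
Indeed, $E\sup_{|\theta'-\theta|\le\rho}|\dot\mu(L;\theta')-\dot\mu|\to0$ as $\rho\to0$, by dominated convergence. The law of large numbers and the mean value theorem then give the first two. The third follows from $|\hat g-g|\le F(L)|\hat\theta-\theta|$ and $\Pn F^2\le\max_iF(L_i)\,\Pn F=o_p(n)$.

\subsection*{Consistency}

Put $D=\hat B-B$ and $\Delta(s)=D_\bullet(s-)=\hat A(s-)-A(s)$. On any interval $[0,\sigma]$ where $\hat a$ does not vanish, subtracting $\hat a\,dB$ from $\hat a\,d\hat B$ in \eqref{est} gives
$$
\hat a\,dD=\Pn\big(\hat g\,e^{\Delta X}dV\big).
$$
Write $e^z=1+z\phi(z)$, where $\phi$ is smooth and $\phi(0)=1$. We obtain the exact equation
\begin{equation}\label{exact}
\cL_{\hat a,Q_n}D=\Pn(\hat gV),\qquad Q_n(t)=\Pn\Big[\hat gX\int_0^t\phi\{\Delta(s)X\}\,dV(s)\Big].
\end{equation}
To verify the hypotheses of Lemma \ref{stab}, let
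$$
r_n=\Pn|\hat g-g|+\|\Pn(gV)\|+\|\Pn(gRXe^{AX})-a\|+\|\Pn(gXV)-Q\| .
$$
By (L), Proposition \ref{p1} and (iii), $r_n\to0$ in probability, and almost surely if $\hat\theta\to\theta$ almost surely. The rest of the consistency argument is deterministic.

Let $0<\eta\le1$ and suppose that $r_n\le\eta$. Let $\sigma$ be the infimum of the set $\{t\le\tau:|D(t)|>\eta\}$, with $\sigma=\tau$ if the set is empty. For now take all norms over $[0,\sigma]$. Then $\|\Delta\|\le\eta$, the endpoint included, because $\Delta$ is a left limit. As $\exp$ and $\phi$ are Lipschitz on bounded sets,
\begin{equation}\label{coef}
\|\hat a-a\|+\|Q_n-Q\|\le K_0(r_n+\|\Delta\|),
\end{equation}
with $K_0$ not depending on $\eta$. Fix $\eta=\min\{1,\nu/(4K_0)\}$, so that $|\hat a|\ge\nu/2$ on $[0,\sigma]$.

Each subject has at most one event, so \eqref{est} gives $\|\hat B\|_v\le K\Pn|\hat g|\le K$. Hence $\|R_iX_ie^{\hat A(\cdot-)X_i}\|_v\le K$ for every $i$, and so $\|\hat a\|_v\le K$. Also $\|Q_n\|_v\le K$, because $\|V\|_v\le K$. Lemma \ref{stab} now applies to \eqref{exact} and gives
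$$
\|D\|\le K\|\Pn(\hat gV)\|\le K_1r_n .
$$
If also $K_1r_n<\eta$, then $|D(\sigma)|<\eta$. Were the set defining $\sigma$ nonempty, right-continuity would give $|D(\sigma)|\ge\eta$. So it is empty, and $\sigma=\tau$.

Combining this with \eqref{coef}, we have shown that on the event $r_n<\min(\eta,\eta/K_1)$, and on the whole of $[0,\tau]$,
\begin{equation}\label{bounds}
\begin{gathered}
\|D\|+\|\hat a-a\|+\|Q_n-Q\|\le Kr_n,\\
|\hat a|\ge\nu/2,\qquad \|\hat B\|_v+\|\hat a\|_v+\|Q_n\|_v\le K .
\end{gathered}
\end{equation}
This proves (a). From now on we work on this event, whose probability tends to one.

\subsection*{Asymptotic normality}

Write $\cL=\cL_{a,Q}$ and $\cL_n=\cL_{\hat a,Q_n}$. Lemma \ref{stab} applies to both.

The process $V$ can jump only at $\tilde T$, which has no atoms, so $Q$ and $\Gamma$ are continuous. The equation $\cL\epsilon=u$ is therefore solved by an integrating factor. Put $k(t)=\int_0^ta^{-1}dQ_\bullet$ and
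$$
z(t)=\int_0^te^{k(t)-k(s)}\frac{du_\bullet(s)}{a(s)},\qquad
\epsilon(t)=\int_0^t\frac{du(s)+z(s-)\,dQ(s)}{a(s)} .
$$
Then $dz=d\epsilon_\bullet$, and so $\cL\epsilon=u$. By Lemma \ref{stab} this solution is unique, and $\|\epsilon\|_v\le K(1+|\epsilon^\theta|)$. Since $\cL(E\epsilon)=Eu=0$, the lemma also gives $E\epsilon=0$. Finally, $\epsilon$ can jump only at $\tilde T$, so it is continuous in mean square by dominated convergence. By (N), $Z_n=n^{1/2}\Pn\epsilon$ converges weakly to a continuous zero-mean Gaussian process $Z$ with the covariance of $\epsilon$.

It remains to show that $\|W_n-Z_n\|=o_p(1)$. By \eqref{exact}, \eqref{theta}, (L) and (iii), uniformly in $t$,
\begin{align*}
\cL_nW_n&=n^{1/2}\Pn(gV)-\Pn(V\dot\mu^T)\,n^{1/2}(\hat\theta-\theta)+o_p(1)\\
&=n^{1/2}\Pn u+o_p(1)=\cL Z_n+o_p(1).
\end{align*}
Lemma \ref{stab} therefore gives
$$
\|W_n-Z_n\|\le K\|\cL_nW_n-\cL_nZ_n\|\le K\|(\cL-\cL_n)Z_n\|+o_p(1).
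$$
For an integer $m$, let $Z_n^m(t)=Z_n(\lfloor mt\rfloor/m)$, and define $Z^m$ likewise. Apply the second bound in \eqref{upper} to $Z_n-Z_n^m$ and the first to $Z_n^m$. By \eqref{bounds},
$$
\|(\cL-\cL_n)Z_n\|\le K\|Z_n-Z_n^m\|+Kr_n\|Z_n^m\|_v ,
$$
with $K$ not depending on $m$. For fixed $m$ the last term is $o_p(1)$, since $\|Z_n^m\|_v\le(2m\tau+1)\|Z_n\|=O_p(1)$. The first term converges in distribution to $K\|Z-Z^m\|$, which tends to zero as $m\to\infty$ because $Z$ is continuous. Letting $n\to\infty$ and then $m\to\infty$ proves (b).

\subsection*{Variance estimation}

For each subject,
$$
\hat V(t)-V(t)=\int_0^t(e^{\Delta X}-1)\,dV-\int_0^te^{\hat A(s-)X}RX\,dD .
$$
Apply the first bound in \eqref{parts} to the first integral and the second bound to the second. With \eqref{bounds} this gives $\|\hat V_i-V_i\|\le Kr_n$ for all $i$. Also $\|\hat V_i\|_v\le K$, because $\|\hat B\|_v\le K$. Consequently
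$$
\|\hat Q-Q\|\le Kr_n,\qquad \|\hat Q\|_v\le K,\qquad \|\hat\Gamma-\Gamma\|=o_p(1),
$$
the last by \eqref{theta} and (L). Moreover,
$$
\|\hat u_i-u_i\|\le K|\hat g_i-g_i|+Kr_n+\|\hat\Gamma\|\,|\hat\epsilon_i^\theta-\epsilon_i^\theta|+\|\hat\Gamma-\Gamma\|\,|\epsilon_i^\theta| ,
$$
so $\Pn\|\hat u-u\|^2=o_p(1)$ by \eqref{theta} and (iv).

Lemma \ref{stab} applies to $\hat\cL=\cL_{\hat a,\hat Q}$. Together with \eqref{inf} and \eqref{upper}, it gives
$$
\|\hat\epsilon_i-\epsilon_i\|\le K\|\hat u_i-u_i+(\cL-\hat\cL)\epsilon_i\|\le K\|\hat u_i-u_i\|+Kr_n\|\epsilon_i\|_v .
$$
Hence $\Pn\|\hat\epsilon-\epsilon\|^2=o_p(1)$. Let $\bar\Sigma_j(t)=n^{-1}\sum_i\epsilon_{ij}(t)^2$. By the triangle inequality in $L^2(\Pn)$, $\|\hat\Sigma_j^{1/2}-\bar\Sigma_j^{1/2}\|=o_p(1)$. Since $\|\epsilon_{ij}^2\|_v\le\|\epsilon_i\|_v^2$ is integrable, (L) gives $\|\bar\Sigma_j-\Sigma_j\|\to0$ almost surely, and $\Sigma_j$ is bounded. This proves (c). \hfill$\Box$

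\subsection*{Agreement with the original variance estimator}

In our notation, and in column form, the estimated influence function of MV is
\begin{equation}\label{mv}
\int_0^t{\cal F}(s,t)^T\,\frac{\hat g_i\,d\hat V_i(s)}{\hat a(s)}+J(t)\hat\epsilon_i^\theta .
\end{equation}
(The factor $n^{1/2}$ in their display for $\epsilon_i^B(t)$ should be $n$, as the normalisation of their iid sum requires.) Here $J$ is the derivative of $\hat B$ with respect to $\hat\theta$. The matrix ${\cal F}(s,t)$ is the ordered product of $I+(1,1)^Tw^T$ over the event times in $(s,t]$, where $w$ is the derivative of the increment of $\hat B$ with respect to the preceding value of $\hat A$.

The quotient rule in \eqref{est} gives $w=d\hat Q/\hat a$. The first term of \eqref{mv} thus satisfies the recursion $\hat a\,dy=\hat g_i\,d\hat V_i+y_\bullet(s-)\,d\hat Q$, that is, $\hat\cL y=\hat g_i\hat V_i$. Differentiating the identity $\Pn(\hat g\,d\hat V)=0$ with respect to $\hat\theta$ at each event time gives $\hat\cL J=\hat\Gamma$, column by column. So \eqref{mv} solves $\hat\cL y=\hat u_i$ and equals $\hat\epsilon_i$.

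\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Dabrowska, D. M. (2006). Estimation in a class of semiparametric transformation models. \textit{IMS Lecture Notes--Monograph Series} {\bf 49}, 131--169. arXiv:math/0511506.

Darling, R. W. R. and Norris, J. R. (2008). Differential equation approximations for Markov chains. \textit{Probability Surveys} {\bf 5}, 37--79.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \textit{Annals of Statistics} {\bf 18}, 1501--1555.

Lax, P. D. and Richtmyer, R. D. (1956). Survey of the stability of linear finite difference equations. \textit{Communications on Pure and Applied Mathematics} {\bf 9}, 267--293.

Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

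Martinussen, T. and Vansteelandt, S. (2018). Instrumental variables estimation with competing risk data. arXiv:1801.01013.

Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. \textit{Biometrics} {\bf 73}, 1140--1149.

van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.

Ying, A. (2022). A robust instrumental variable method accounting for treatment switching in open-label randomized controlled trials. arXiv:2204.13219.

Ying, A. and Tchetgen Tchetgen, E. J. (2021). A new causal approach to account for treatment switching in randomized experiments under a structural cumulative survival model. arXiv:2103.12206.

\endgroup
\end{document}
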